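# Retracing the trail before trusting the map: Robust Monte-Carlo planning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Your robot plans with a simulator, and the simulator is slightly wrong. You can live with that error, as long as your planner does not amplify it. Sparse sampling has this property, but it takes quasi-polynomially many samples when there are infinitely many next states. Multilevel Monte Carlo takes polynomially many and, as we show, lacks the property. Must you choose? That depends on how you walk the planning tree. Let $\mathcal L=\ln^2(1/\varepsilon)/\ln(1/\gamma)$, for accuracy $\varepsilon$ and discount factor $\gamma$. If you fix the tree in advance, robust planning takes $e^{(1+o(1))\mathcal L}$ samples. If you search adaptively but depth first, it takes $e^{(1/2+o(1))\mathcal L}$. Both constants are exact. If you may return to states that you have left, then polynomially many samples suffice in every Markov decision process. The planner that shows you when to return is Switchback.

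## 1 Introduction

We study how to estimate the optimal value of one state of a discounted Markov decision process (MDP) from a *generative model*. There are $K$ actions, and the number $N$ of next states may be infinite. The planning tree alternates MAX nodes, where an action is chosen, with AVG nodes, where a next state is drawn.

Plain Monte-Carlo sampling has two virtues. Its cost is polynomial in $1/\varepsilon$, and it does not amplify errors in its samples. Dynamic programming shares the second virtue because the Bellman operator is *monotone*. An error of $\eta$ in each reward moves the value by at most $\eta/(1-\gamma)$, however the errors are arranged. Monotonicity is also why search algorithms can bound a value by filling unexplored branches with the best or the worst rewards.

Grill, Valko and Munos [1] asked for an extension of Monte-Carlo sampling to trees with MAX nodes. To our knowledge, no extension with both virtues is known when $N=\infty$. We give one. We also prove that the two simplest ways of traversing the tree cannot give one, whatever estimator they use.

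### 1.1 Related work

Sparse sampling [2] applies Bellman backups to a tree fixed in advance. It is monotone and costs $(1/\varepsilon)^{O(\log(1/\varepsilon))}$ calls. The lower-bound argument of [2] gives only $(1/\varepsilon)^{\ln K/\ln(1/\gamma)}$.

StOP [3] and TrailBlazer [1] adapt to the MDP by discarding poor actions. For finite $N$, the worst-case exponent stated for TrailBlazer is $\max(2,\ln(NK)/\ln(1/\gamma))$. For $N=\infty$ its guarantee requires a problem-dependent quantity to be finite, and [1] regards the worst case as non-polynomial. An AVG node of TrailBlazer requests the same bias from all of its sampled children. We keep its separate treatment of bias and variance and change this rule.

Beck, Jentzen, Kleinberg and Kruse [4] showed that the worst case is polynomial when the simulator is exact. Their multilevel scheme [5] subtracts coarse estimates from fine ones on a fixed tree, and with their parameters its exponent exceeds $2\ln K/\ln(1/\gamma)$. Further results cover entropy regularization [6, 7] and regular dynamics [8]. Planners for *robust MDPs* [9, 10] address a different question: they estimate a worst-case value from a nominal model.

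Our adversary is modelled on the monotone adversaries of semirandom problems [11]. Such adversaries are known to shift reconstruction thresholds on trees [12]. Our construction borrows dithered quantization [13] and the refinement of samples near a threshold [14]. It was suggested by monotone approximations of the majority function [15, 16].

### 1.2 Our contributions

Call a planner *robust* if raising its observed rewards cannot make it underestimate the value, and lowering them cannot make it overestimate the value. This is equivalent to not amplifying the simulator's errors (Lemma 1). We prove the following worst-case sample complexities for robust planning.

| Traversal of the tree | Sample complexity |
|---|---|
| fixed in advance | $\exp((1+o(1))\mathcal L)$ |
| adaptive, depth first | $\exp((\tfrac12+o(1))\mathcal L)$ |
| unrestricted | polynomial in $1/\varepsilon$ |

- **A polynomial monotone planner.** For any $\zeta\in(0,1]$, Switchback has exponent $\max(2+\zeta,\ln(\bar NK)/\ln(1/\gamma))$, where $\bar N$ is polynomial in $\ln K$ and $1/(1-\gamma)$. Thus $\bar N$ takes the place of $N$ in the worst-case bound of [1]. As $K\to\infty$, this exponent is asymptotically optimal among all planners, robust or not.
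- **Optimality of sparse sampling.** With widths that decrease with depth, sparse sampling attains the first row, including its constant.
- **A lower bound for adaptive search.** The second row allows arbitrary pruning, sequential tests and backup rules. It only forbids returning to a subtree.

Both lower bounds also hold *with an exact simulator* for every planner whose output is monotone in the sampled rewards.

## 2 The algorithm

**The objective.** Let $K\ge2$, $\gamma\in(0,1)$ and $R=1/(1-\gamma)$. A call at the AVG node $(s,a)$ returns a reward $r\in[0,1]$ and a next state $s'$. The values satisfy
$$Q(s,a)=\mathbb E[r+\gamma V(s')],\qquad V(s)=\max_aQ(s,a).$$
We want $V=V(s_0)$. Write $[x]_u^v=\min(\max(x,u),v)$.

States are opaque nodes of a tree, so the planner observes only rewards. A possible call has an *address* $((a_1,i_1),\dots,(a_h,i_h))$, meaning sample $i_1$ of action $a_1$ at the root, then sample $i_2$ of action $a_2$ at the resulting state, and so on. A *table* assigns a reward in $[0,1]$ to every address. Tables are ordered entrywise. Independent calls to an MDP generate its *honest table* $X$.

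A planner has random coins, independent of $X$. It reads entries of a table $Y$, each address after its parent, and outputs $\mu(Y)$. Its *sample complexity* is the supremum over MDPs of its expected number of calls on $X$. It is *monotone* if $\mu$ is nondecreasing in $Y$ for each value of the coins.

**Definition 1 (robustness).** A planner is $(\varepsilon,\delta)$-robust if, for every MDP and every random table $Y$, which may depend on $X$ and on the coins,
$$Y\ge X\ \Longrightarrow\ \mathbb P[\mu(Y)<V-\varepsilon]\le\delta,\qquad Y\le X\ \Longrightarrow\ \mathbb P[\mu(Y)>V+\varepsilon]\le\delta.$$

A monotone planner that is $\varepsilon$-accurate on honest tables with probability $1-\delta$ is $(\varepsilon,\delta)$-robust.

### 2.1 Description of the algorithm

Fix $\zeta\in(0,1]$ and a large enough constant $C_\zeta$. Set
$$\bar N=C_\zeta(R\ln 2K)^5,\qquad p=\max\Big(2+\zeta,\frac{\ln(\bar NK)}{\ln(1/\gamma)}\Big),$$
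$$\lambda=\frac1{4p\sqrt{\ln2K}},\qquad q=2+\zeta/2,\qquad \chi=(1-2^{2/q-1})^{-1/2}.$$
Each node is called with a requested bias $\varepsilon$. Every potential recursive call has its own coins and its own block of addresses, assigned in advance.

**MAX nodes.** $\mathrm{MAX}(s,\varepsilon)$ returns $\max_a\mathrm{AVG}(s,a,\varepsilon)$.

**AVG nodes.** If $\varepsilon\ge R$, the node returns $0$. Otherwise let $\sigma=\lambda\varepsilon/\chi$, and let $m$ be the least power of two that is at least $(R/\sigma)^2$. The node draws $m$ samples $(r_k,s_k)$. Define
$$\varepsilon_i=2^i(1-1/p)\,\varepsilon/\gamma,\qquad b_i=(i+2)\varepsilon_i,\qquad c_i=b_i+b_{i+1},\qquad w_i=\gamma\sum_{j<i}c_j,$$
and let $I$ be the least $i\ge0$ with $\varepsilon_i\ge R$. Child $k$ has a sequence of estimates, from the coarsest $T_{k,I}=0$ to the finest $T_{k,0}$:
$$Z_{k,i}=\mathrm{MAX}(s_k,\varepsilon_i),\qquad T_{k,i}=[Z_{k,i}]_{T_{k,i+1}-c_i}^{T_{k,i+1}+c_i},\qquad y_{k,i}=r_k+\gamma[T_{k,i}]_0^R.\tag{1}$$

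The children are combined by *gates*. A gate with spacing $\rho$ has an independent phase $U$, uniform on $[0,2\rho)$, and computes
$$\mathrm{gate}(x,y)=\frac{x+y+\psi(x-y+U)}2,\qquad \psi(t)=\operatorname{dist}(t,2\rho\mathbb Z)-\frac\rho2.\tag{2}$$
The zigzag $\psi$ has slopes $\pm1$ and corners at $\rho\mathbb Z$. Between two corners, the gate therefore equals one of its inputs plus a constant.

The gates form a complete binary tree with $m$ leaves. A gate at depth $d$ has spacing $\rho_d=2^{d/q}\sigma$. The node returns the value of this circuit at $(y_{k,0})_{k\le m}$, which it computes lazily. A gate is *settled at level $i$* if, when the circuit is evaluated at $(y_{k,i})_k$, its inputs satisfy
$$\operatorname{dist}(x-y+U,\rho\mathbb Z)>2w_i.$$

> **Algorithm 1: $\mathrm{AVG}(s,a,\varepsilon)$**
> 1. If $\varepsilon\ge R$, return $0$. Otherwise draw the $m$ samples and the phases.
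> 2. For $i=I,I-1,\dots,1$:
>    - Evaluate the remaining circuit at $(y_{k,i})_k$.
>    - Replace each settled gate by its current affine piece, and delete the subtree of the input that this piece ignores.
>    - Compute $y_{k,i-1}$ by (1) for the remaining leaves only.
> 3. Return the value of the remaining circuit at $(y_{k,0})_k$.

> **Algorithm 2: Switchback$(\varepsilon,\delta)$**
> 1. For each $a$, average $\lceil\ln(2K/\delta)\rceil$ independent runs of $\mathrm{AVG}(s_0,a,\varepsilon/2)$.
> 2. Return the largest average, clipped to $[0,R]$.

## 3 Key ideas

### 3.1 Averaging with one input at a time

An empirical mean depends on all its terms, so evaluating it precisely means evaluating all of them precisely. Repeating this at every depth is what makes sparse sampling quasi-polynomial.

The gate (2) is also monotone, and its expectation over the phase is exactly $(x+y)/2$. Locally, however, it depends on only one input. Rough values of $x$ and $y$ usually reveal which one. An AVG node can therefore eliminate next states, much as a MAX node of TrailBlazer eliminates actions. The expected number of children that reach the finest level is bounded independently of $\varepsilon$.

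### 3.2 Making rough estimates binding

Elimination must never change the output, or monotonicity would be lost. The clipping in (1) ensures this. On every table,
$$|y_{k,j}-y_{k,i}|\le w_i-w_j\qquad(j\le i).\tag{3}$$
Clipping is monotone in both the old and the new estimate, and on an honest table it is rarely active.

### 3.3 Why one has to go back

Some gates near the leaves receive inputs very close to a corner. Settling all of them would be too expensive. Switchback leaves them open, and most are later deleted by a gate higher up. A depth-first planner cannot wait: it must decide how much to spend on a child before it has explored the later ones.

## 4 Switchback is robust and cheap, and going back is necessary

We first justify Definition 1 and then state the guarantees. Proofs are in the appendices.

### 4.1 What robustness means

Say that a planner *tolerates* $\eta$ with parameters $(\varepsilon,\delta)$ if, for every MDP and every random table $Y$ with $\|Y-X\|_\infty\le\eta$,
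$$\mathbb P\big[|\mu(Y)-V|>\eta R+\varepsilon\big]\le\delta.$$
The term $\eta R$ is unavoidable. The constant table $\eta$ is within $\eta$ of two honest tables whose values are $0$ and $2\eta R$.

**Lemma 1.** An $(\varepsilon,\delta)$-robust planner tolerates every $\eta$ with parameters $(\varepsilon,2\delta)$. Conversely, a planner that tolerates one $\eta\in(0,1/4]$ with parameters $(\varepsilon,\delta)$ becomes $(\varepsilon/(2\eta),\delta)$-robust after an affine change of its inputs and output.

Robustness also covers wrong transitions. Suppose that each call is taken over independently with probability $\xi$, and that an adversary then controls its reward and its whole subtree. Filling those subtrees with zeros or with ones gives honest tables whose values are within $\xi R^2$ of $V$. The error is thus at most $\xi R^2+\varepsilon$ with probability $1-2\delta$.

**Theorem 1.** Switchback is monotone, and in every MDP it satisfies $\mathbb P[|\mu(X)-V|>\varepsilon]\le\delta$. Hence it is $(\varepsilon,\delta)$-robust.

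### 4.2 Sample complexity with unrestricted traversal

Here $\varepsilon,\delta\in(0,1)$, and $C$ depends only on $K$, $\gamma$ and $\zeta$.

**Theorem 2.** The expected number of calls made by Switchback is at most
$$C\,\varepsilon^{-p}\ln(2/\delta),\qquad p=\max\Big(2+\zeta,\frac{\ln(\bar NK)}{\ln(1/\gamma)}\Big).$$
This holds against any simulator, honest or not, that sees the calls but not the coins. The number of arithmetic operations is linear in the number of calls.

An adversary who knows the coins cannot break Theorem 1, but it could slow the planner down. At the price of doubling the exponent, this too can be prevented.

**Theorem 3.** There is an $(\varepsilon,\delta)$-robust planner that makes at most $C\varepsilon^{-2p}\ln(2/\varepsilon)\ln(2/\delta)$ calls on every table and for every value of its coins.

### 4.3 Sample complexity without going back

**Definition 2.** A planner is *non-adaptive* if its coins alone determine the addresses it reads. It is *depth-first* if, for each address, the calls strictly below that address are consecutive in time.

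Let $n_{\rm na}(\varepsilon)$ and $n_{\rm df}(\varepsilon)$ be the optimal sample complexities of $(\varepsilon,1/4)$-robust planners in these two classes.

**Theorem 4.** For every $K\ge2$ and $\gamma\in(0,1)$, as $\varepsilon\to0$,
$$\ln n_{\rm na}(\varepsilon)\sim\frac{\ln^2(1/\varepsilon)}{\ln(1/\gamma)},\qquad \ln n_{\rm df}(\varepsilon)\sim\frac{\ln^2(1/\varepsilon)}{2\ln(1/\gamma)}.$$

By Lemma 1, the same lower bounds hold for planners that only have to tolerate one fixed $\eta\in(0,1/4]$. In particular, no choice of estimator makes a non-adaptive multilevel scheme both polynomial and robust.

## 5 Discussion

### 5.1 Optimistic bounds and games

Fix the coins of Switchback, and fill the unread entries of the table first with zeros and then with ones. The two outputs enclose $\mu(X)$. After widening by $\varepsilon$, they enclose $V$ with probability $1-\delta$, simultaneously for all times and all exploration rules. By Theorem 2, one rule brings the two outputs together in polynomially many calls on average. Optimistic bounds are thus compatible with polynomial sample complexity when $N=\infty$.

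The proofs of Theorems 1–3 use only that the maximum is monotone, is 1-Lipschitz in the sup norm, and lies between its extreme arguments. The value of a matrix game has these properties. The three theorems therefore extend to zero-sum stochastic games, with $K$ the number of action pairs.

### 5.2 Scope of the results

The lower bounds use errors that depend on the planner's coins. They do not cover a non-monotone randomized planner that only has to withstand an adversary ignorant of its coins. They also concern the optimal error $\eta R+\varepsilon$, and do not rule out cheaper planners with error a larger multiple of $\eta$.

Our upper bounds are worst-case bounds, and we do not claim that $\bar N$ is optimal. Theorem 3 bounds calls only, since its planner uses exhaustive search.

## A Preliminaries

**The choice of $p$.** For any constant $C'$, a large enough $C_\zeta$ gives
$$C'Kp^3(\ln2K)^{3/2}\gamma^p\le1.\tag{4}$$
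To see this, put $u=R\ln2K\ge1$. Since $\ln(1/\gamma)\ge1/R$, we have $p\le u(4+\ln C_\zeta+5\ln u)$. Also $\gamma^p\le1/(\bar NK)$. The left side of (4) is thus at most $C'(4+\ln C_\zeta+5\ln u)^3/(C_\zeta\sqrt u)$, which tends to zero uniformly in $u\ge1$ as $C_\zeta\to\infty$.

In particular $\gamma^p<1/4\le(1-1/p)^p$. The ratio $\varepsilon_0/\varepsilon$ is therefore a constant greater than one. The recursion terminates, and we may use induction on its depth.

Since $b_{j+1}\ge2b_j$, we also have
$$\sum_{j\le i}c_j\le3b_{i+1},\qquad w_{i+1}\le6\gamma(i+3)\varepsilon_i\le6(i+3)2^i\varepsilon.\tag{5}$$

**Proof of Lemma 1.** If $\|Y-X\|_\infty\le\eta$, then $[X-\eta]_0^1\le Y\le[X+\eta]_0^1$. The outer tables are honest for MDPs whose values are within $\eta R$ of $V$. This proves the first claim.

For the converse, use the planner $\mu'(Y)=(\mu(2\eta Y+\eta)-\eta R)/(2\eta)$. If $Y\le X$, then $2\eta Y+\eta$ is within $\eta$ of the honest table $2\eta X$, whose value is $2\eta V$. So $\mu'(Y)\le V+\varepsilon/(2\eta)$ with probability $1-\delta$. If $Y\ge X$, compare instead with $2\eta X+2\eta$, whose value is $2\eta V+2\eta R$. ∎

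## B Consistency

**Lemma 2.** On every table, Algorithm 1 returns the value of the full circuit at $(y_{k,0})_k$, and this value is nondecreasing in the table. A gate settled at level $i$ is settled, on the same affine piece, at every level $j\le i$.

*Proof.* A gate is continuous, and each of its pieces is one input plus a constant. Every subcircuit is therefore monotone and 1-Lipschitz in the sup norm.

By (3), the difference $x-y$ at a gate moves by at most $2(w_i-w_j)$ between levels $i$ and $j$. If $x-y+U$ is more than $2w_i$ from every corner at level $i$, it crosses no corner and is more than $2w_j$ from every corner at level $j$. Replacing the gate by its piece thus changes the value of no surviving node at any later level.

Finally, (1) and the maximum are monotone in all their arguments. Monotonicity in the table follows by induction. ∎

Call $Z$ *$\tau$-sub-Gaussian* if $\mathbb Ee^{t(Z-\mathbb EZ)}\le e^{t^2\tau^2/2}$ for all $t$.

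**Lemma 3.** On an honest table, $\mathrm{AVG}(s,a,\varepsilon)$ is $\lambda\varepsilon$-sub-Gaussian, and its mean is within $\varepsilon$ of $Q(s,a)$.

*Proof.* The claim is clear for $\varepsilon\ge R$. Assume it for the recursive calls.

*Fluctuations.* Write the output of gate $v$ as the mean of its inputs plus $\xi_v$. The circuit then computes
$$\frac1m\sum_ky_{k,0}+\sum_v2^{-\mathrm{depth}(v)}\xi_v.$$
Reveal the leaves, and then the phases from the bottom up. At each gate, $x-y+U$ is conditionally uniform modulo $2\rho_d$. The $\xi_v$ are thus independent of each other and of the leaves, and uniform on $[-\rho_d/4,\rho_d/4]$. The $y_{k,0}$ are i.i.d. in $[0,R]$. By Hoeffding's lemma, the squared sub-Gaussian parameter is at most
$$\frac{R^2}{4m}+\sum_{d\ge0}2^{-d}\frac{\rho_d^2}{16}\le\frac{\sigma^2}4+\frac{\chi^2\sigma^2}{16}\le\lambda^2\varepsilon^2.$$

*Bias.* Condition on one sample $(r,s')$, drop the index $k$, and put $v=V(s')$. Say that level $i$ *fails* if $|Z_i-v|>b_i$. Level $I$ never fails, since $Z_I=0$ and $\varepsilon_I\ge R$. By induction and a union bound over actions, level $i$ fails with probability at most
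$$2Ke^{-(i+1)^2/(2\lambda^2)}\le2^{1-8p^2(i+1)}.$$

If no level fails, the clipping to $T_{i+1}\pm c_i$ is never active, so $T_0=Z_0$. If $i$ is the largest failing level, then $T_{i+1}=Z_{i+1}$, and (5) gives $|T_0-v|\le4b_{i+1}=8(i+3)2^i\varepsilon_0$. The maximal inequality for sub-Gaussian variables gives $\mathbb E|Z_0-v|\le\varepsilon_0(1+\lambda\sqrt{2\ln2K})$. Hence
$$\frac{\mathbb E|T_0-v|}{\varepsilon_0}\le1+\frac1{2p}+\sum_{i\ge0}16(i+3)2^{i-8p^2(i+1)}\le1+\frac1p.$$
Clipping to $[0,R]$ does not increase the error, and the $\xi_v$ are centered. The bias is therefore at most $\gamma\varepsilon_0(1+1/p)\le\varepsilon$. ∎

**Proof of Theorem 1.** Monotonicity follows from Lemma 2. By Lemma 3, each average in Algorithm 2 has bias at most $\varepsilon/2$. It deviates from its mean by more than $\varepsilon/2$ with probability at most $2\exp(-\ln(2K/\delta)/(2\lambda^2))\le\delta/K$. A union bound over actions concludes. ∎

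## C Sample complexity

### C.1 Proof of Theorem 2

**The law of the calls.** Fix a table and an AVG call. Condition on the coins of all its potential recursive calls, which fixes every $y_{k,i}$. Reveal the phases of the full circuit from the bottom up.

A gate at depth $d$ is unsettled at level $i$ with conditional probability $u_{d,i}=\min(1,4w_i/\rho_d)$. These events are nested in $i$ by Lemma 2. Shifting the phase by $\rho_d$ preserves them and exchanges the two inputs' roles. So the level at which the gate settles has a fixed law, and the input it keeps is uniform given that level.

These pairs (level, input) are therefore independent across gates, independent of the recursive coins, and have laws that do not depend on the table. They determine which recursive calls are made. By induction, *the sequence of addresses read has the same law on every table.*

This extends to a simulator that reacts to the calls. Fix its randomness and a finite sequence of addresses. The run follows this sequence exactly when it does so on the fixed table holding the simulator's answers along the sequence. The probability of the sequence is thus unchanged.

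**Surviving children.** A leaf survives level $i$ with probability $\prod_d(1+u_{d,i})/2$. The expected number of children for which $Z_{k,i}$ is computed is thus $\prod_d(1+u_{d,i+1})$.

By (5), $u_{d,i+1}\le\min(1,x_i2^{-d/q})$, where $x_i=24(i+3)2^i\chi/\lambda\ge1$. The depths with $2^{d/q}\le x_i$ contribute at most $2x_i^q$ to the product. The others contribute at most $\exp(\sum_{j\ge0}2^{-j/q})\le e^5$. The product is therefore at most $300x_i^q$.

**The recursion.** Let $n(\varepsilon)$ be the expected cost of an AVG call, and put $M=2\chi^2/\lambda^2$. Then $n(\varepsilon)=0$ for $\varepsilon\ge R$, and otherwise
$$n(\varepsilon)\le M(R/\varepsilon)^2+300K\sum_{i<I}x_i^q\,n(\varepsilon_i).$$
We show by induction that $n(\varepsilon)\le2M(R/\varepsilon)^p$. We have $\varepsilon_i^{-p}\le4\gamma^p2^{-ip}\varepsilon^{-p}$, $q\le3$ and $p-q\ge\zeta/2$. So the second term is at most
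$$2M(R/\varepsilon)^p\cdot1200K\gamma^p(24\chi/\lambda)^3\sum_{i\ge0}(i+3)^32^{-i\zeta/2}.$$
By (4), with $C'$ depending only on $\zeta$, this is at most $M(R/\varepsilon)^p$. The induction closes, and summing over the runs of Algorithm 2 gives the bound on calls.

After merging consecutive added constants, the remaining circuit has size linear in its number of leaves. Each evaluation can be charged to the calls that last updated those leaves. This proves the claim about operations. ∎

### C.2 Proof of Theorem 3

We adapt the certificate argument for decision trees [17] to ordered inputs.

Round all rewards down to multiples of $\varepsilon/(4R)$. This preserves order and honesty, and moves $V$ by at most $\varepsilon/4$. Consider Switchback$(\varepsilon/4,1/8)$, and let $n$ be eight times its expected cost, rounded up.

Fix its coins. A *record* $(S,x)$ consists of the addresses and answers of a complete run, on any rounded table, that makes at most $n$ calls. Its *value* is the output of that run. There are finitely many records. With probability at least $3/4$, the run on $X$ is a record $(S^\star,X)$ whose value $z$ is within $\varepsilon/2$ of $V$. Assume this event.

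If $(S,x)$ has a larger value than $(S',x')$, then $x_u>x'_u$ for some $u\in S\cap S'$. Otherwise $x$ extended by zeros would lie below $x'$ extended by ones, contradicting monotonicity.

We test a threshold $t$ on the table $Y$ as follows. A record $(S,x)$ is a *candidate* if its value is at least $t$ and $x_u\le Y_u$ for every $u\in S$ read so far. For $n$ rounds, pick a candidate if there is one, and read all its addresses. Answer yes if a candidate remains at the end. This takes at most $n^2$ calls.

- If $Y\ge X$ and $t\le z$, then $(S^\star,X)$ is always a candidate. The answer is yes.
- If $Y\le X$ and $t>z$, then each candidate has an address $u\in S^\star$ with $x_u>X_u\ge Y_u$. This address must be unread. Every round with a candidate thus reads a new element of $S^\star$, and the answer is no.

Bisect $[0,R]$ with this test down to length $\varepsilon/2$, and output the lower endpoint. The output is at least $z-\varepsilon/2$ for every $Y\ge X$, and at most $z$ for every $Y\le X$. The event we assumed depends only on $X$ and the coins. The median of $O(\ln(2/\delta))$ independent copies on disjoint blocks is therefore $(\varepsilon,\delta)$-robust. ∎

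## D Proof of Theorem 4

### D.1 Upper bounds

**Non-adaptive planners.** Use sparse sampling with decreasing widths, as suggested in [2]. Let $H$ be least with $\gamma^HR\le\varepsilon/8$. At depth $h<H$, draw $m_h=\lceil(8HKR\gamma^h/\varepsilon)^2\rceil$ samples per action. At depth $H$, return $0$. This planner is monotone.

Let $e_h$ be the largest mean absolute error at a MAX node of depth $h$. Separating each average's bias from its fluctuation gives $e_h\le\gamma e_{h+1}+KR/\sqrt{m_h}$. So $e_0\le\varepsilon/4$, and Markov's inequality gives the required confidence. The logarithm of the cost is at most
$$\sum_{h<H}2\ln(\gamma^h/\varepsilon)+O(H\ln H)=(1+o(1))\mathcal L.$$

**Depth-first planners.** In Section 2.1, take any constant $p\ge2$ with $\gamma'=\gamma/(1-1/p)<1$. Replace the circuit by
$$\frac Rm\sum_k\mathbf 1\{y_{k,0}>U_k\},$$
where the $U_k$ are independent and uniform on $[0,R]$. This is monotone, has mean $\mathbb Ey_{1,0}$, and is $\lambda\varepsilon$-sub-Gaussian. Lemma 3 and Theorem 1 therefore still hold.

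Treat the children one after another. By (3), level $i$ of child $k$ is needed only if $|y_{k,i+1}-U_k|\le w_{i+1}$. Given all recursive calls, this has probability at most $2w_{i+1}/R$. So
$$n(\varepsilon)\le m+Km\sum_{i<I}\frac{2w_{i+1}}R\,n(\varepsilon_i).$$
Put $F(\varepsilon)=1+\sup_{x\ge\varepsilon}x\,n(x)$. By (5), $F(\varepsilon)\le C\varepsilon^{-1}\ln^2(2R/\varepsilon)F(\varepsilon/\gamma')$ for $\varepsilon<R$, with $C$ independent of $\varepsilon$. Iterating gives
$$\ln F(\varepsilon)\le(1+o(1))\frac{\ln^2(1/\varepsilon)}{2\ln(1/\gamma')}.$$
Since $p$ is arbitrary, $\gamma'$ can be taken arbitrarily close to $\gamma$.

### D.2 The hard instances

Fix $H\ge2$ and $\alpha=1/H$. The *dead state* pays zero forever. A *dead action* pays zero and leads to it. All actions other than 1 and 2 are dead.

We define distributions $A_h$ and $B_h$ on states of *height* $h$, with gaps
$$g_h=\gamma\big(\mathbb E_{s\sim A_h}V(s)-\mathbb E_{s\sim B_h}V(s)\big).$$
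The distribution $A_0$ is concentrated on a state that pays $1/(4H)$ once and then dies. The distribution $B_0$ is the equal mixture of that state and the dead state. Thus $g_0=\gamma/(8H)$.

To build a state of height $h+1$, draw a *signal* $r\in\mathbb R$ with density
$$f(r)=2H\exp\big(-4H\,|r-g_h-\tfrac14|\big).$$
Independently draw $a$ uniformly from $\{1,2\}$, and let $a'$ be the other action.

- Under $A_{h+1}$, action $a$ pays $[r]_0^1$ and draws its next state from $A_h$. Action $a'$ is dead.
- Under $B_{h+1}$, with probability $\alpha$ the state is a *twin*. Both actions pay $[r]_0^1$ and draw from $A_h$.
- Under $B_{h+1}$, the state is otherwise *split*. Action $a$ pays $[r]_0^1$ and draws from $B_h$. Action $a'$ pays $[r-g_h]_0^1$ and draws from $A_h$.

In a split state, $a'$ is optimal. Hence
$$g_{h+1}=\gamma(1-\alpha)\,\mathbb E\big([r]_0^1-[r-g_h]_0^1\big).$$
Since $r-g_h\in[0,\frac12]$ with probability $1-e^{-H}\ge1-\alpha$, we get $\gamma(1-\alpha)^2g_h\le g_{h+1}\le\gamma g_h$. Therefore
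$$\theta_h:=4Hg_h\le\frac{\gamma^{h+1}}2,\qquad g_H\ge\frac{\gamma^{H+1}}{128H}.\tag{6}$$

At the root of the MDP $\mathcal M^+$, action 1 pays zero and draws from $A_H$, and the other actions are dead. The MDP $\mathcal M^-$ uses $B_H$ instead. Their values satisfy $V^+-V^-=g_H$. We show that *lowering* rewards can make the worse MDP look like the better one.

### D.3 Disguising the worse instance

A state drawn from $A_{h+1}$ has the *label* $z=(a,r)$. The label of a state of height zero is its identity. A *transcript* lists the rewards read and the label of each state on first entry. A lowering rule supplies labels along with the lowered table. A *procedure* is a deterministic depth-first rule that explores one state with a bounded number of calls.

Non-adaptive rules can be reordered to be depth-first. Put $j=2$ for the class of non-adaptive procedures, and $j=1$ for the class of all procedures.

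**Lemma 4.** There is an absolute constant $C_0$ such that the following holds with $k_h=\prod_{i<h}C_0H^3\theta_i^{\,j}$. For each procedure in the class, the honest table of a state drawn from $B_h$ can be randomly lowered so that
$$\mathrm{KL}(\mathsf A\,\|\,\widetilde{\mathsf B})\le k_h\,\mathbb E_{\mathsf A}[\mathcal N].$$
Here $\mathsf A$ is the law of the transcript under $A_h$, $\widetilde{\mathsf B}$ is its law on the lowered table, and $\mathcal N$ counts the states of height zero entered.

*Proof.* For $h=0$, change nothing. The divergence is $\ln2$ and $\mathcal N=1$. Assume the claim at height $h$, fix a procedure at height $h+1$, and write $g=g_h$ and $\theta=\theta_h\le\frac12$.

*Step 1: the children.* For $z=(a,r)$, run the procedure with action $a$ paying $[r]_0^1$ and the other actions dead. Let $P_z$ be the law of the remaining transcript when the children come from $A_h$.

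Let $\widetilde P_z$ be its law when the children come from $B_h$ and each is lowered, by induction, for the procedure about to be run on it. This is where the depth-first property is used. Each child is explored in a single visit, by a procedure determined by the past, and it is independent of that past. The chain rule gives
$$\mathrm{KL}(P_z\|\widetilde P_z)\le k_h\,\mathbb E_{P_z}[\mathcal N].\tag{7}$$

Let $\phi,\tilde\phi$ be densities of these two laws. Put $\ell_z=\tilde\phi/\phi$ and $E_z=\{\phi>0,\ |\ell_z-1|\le\alpha/4\}$. Outside $E_z$ we have $\phi+\tilde\phi\le(9/\alpha)|\phi-\tilde\phi|$. Combined with $(\phi-\tilde\phi)^2\le2(\phi+\tilde\phi)(\sqrt\phi-\sqrt{\tilde\phi})^2$, this gives $\phi+\tilde\phi\le162\alpha^{-2}(\sqrt\phi-\sqrt{\tilde\phi})^2$ there. Squared Hellinger distance is at most KL divergence, so
$$\pi(r):=\sum_{z\in\{1,2\}\times\{r\}}\big(P_z(E_z^c)+\widetilde P_z(E_z^c)\big)\quad\text{satisfies}\quad \int\pi f\le\frac{324}{\alpha^2}\,k_h\,\mathbb E_{\mathsf A}[\mathcal N].\tag{8}$$

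*Step 2: a slowly varying envelope.* Define
$$\beta(r)=\min\Big(1,\ 6\sup_{i\in\mathbb Z}e^{-2\theta|i|}\pi(r+ig)\Big).$$
Since $e^{2\theta}\le1+4\theta\le3$,
$$\beta(r)\ge\min\big(1,\,2\max(\pi(r),\pi(r-g))\big),\qquad|\beta(r+g)-\beta(r)|\le4\theta\beta(r).\tag{9}$$

For a non-adaptive procedure, $\pi$ is constant, so $\beta\le6\pi$. In general, $f(r-ig)\le e^{\theta|i|}f(r)$. Bounding the supremum by a sum gives $\int\beta f\le6\sum_ie^{-\theta|i|}\int\pi f\le(15/\theta)\int\pi f$. In both cases,
$$\int\beta f\le15\,\theta^{\,j-2}\int\pi f.\tag{10}$$

*Step 3: the lowering rule.* We keep one action, and set the rewards of the other action and of its whole subtree to zero. Below, terms with a vanishing factor $1-\beta$ are read as zero.

At a split state, let $z=(a,r)$ and $z'=(a',r-g)$. Simulate the procedure on the lowered children of $a$, giving $\tilde x\sim\widetilde P_z$. Simulate it also on the unchanged children of $a'$, giving an independent $x\sim P_{z'}$. If $\tilde x\in E_z$ and $x\in E_{z'}$, keep $a$ and show the label $z$ with probability
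$$\frac{1-\beta(r)}{\widetilde P_z(E_z)\,P_{z'}(E_{z'})}.$$
This is at most one by (9). In all other cases keep $a'$ and show $z'$.

At a twin state, define for $z=(a,r)$
$$G_z=-\frac{1-\alpha}\alpha\,(1-\beta(r))\,\mathbf 1_{E_z}\Big(\frac{\ell_z}{\widetilde P_z(E_z)}-\frac1{P_z(E_z)}\Big).$$
This function has mean zero under $P_z$. By (9), $1-\beta(r)\le P_z(E_z)\widetilde P_z(E_z)$. Also $|P_z(E_z)\ell_z-\widetilde P_z(E_z)|\le\alpha/2$ on $E_z$, since $\ell_z$ varies by at most $\alpha/2$ there. Hence $|G_z|\le\frac12$.

The two actions give independent transcripts $x_a\sim P_{(a,r)}$. Keep action 1 with probability $\frac12\big(1+G_{(1,r)}(x_1)-G_{(2,r)}(x_2)\big)$, and otherwise keep action 2. The event that $a$ is kept, jointly with its transcript, then has measure $\frac12(1+G_z)P_z$.

*Step 4: the likelihood ratio.* The law $\mathsf A$ is $\frac12f(r)\,dr\,P_z(dx)$. For $z=(a,r)$, put
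$$\nu=1-\frac{(1-\beta(r))\mathbf 1_{E_z}}{P_z(E_z)},\qquad \nu'=1-\frac{(1-\beta(r+g))\mathbf 1_{E_z}}{P_z(E_z)}.$$
By (9), both take values in $[0,1]$. Also $\int\nu'\,dP_z=\beta(r+g)$.

The label $z$ can come from a split state with signal $r$, a split state with signal $r+g$, or a twin with signal $r$. Adding these three contributions gives
$$W:=\frac{d\widetilde{\mathsf B}}{d\mathsf A}=(1-\alpha)(1-\beta(r))\frac{\mathbf 1_{E_z}\ell_z}{\widetilde P_z(E_z)}+(1-\alpha)\frac{f(r+g)}{f(r)}\,\nu'+\alpha(1+G_z).$$
In particular $W\ge\alpha/2$. The twins cancel the term in $\ell_z$, which leaves
$$W-1=(1-\alpha)\Big(\frac{f(r+g)}{f(r)}\,\nu'-\nu\Big).$$

If $\beta(r)\ne\beta(r+g)$, one of the two is below one, and then $P_z(E_z)\ge\frac12$ by (9). So $|\nu'-\nu|\le8\theta\beta(r)$. Since $|f(r+g)/f(r)-1|\le2\theta$, we obtain $|W-1|\le2\theta\nu'+8\theta\beta(r)$. Thus
$$\int(W-1)^2\,dP_z\le8\theta^2\beta(r+g)+128\theta^2\beta(r)^2\le152\,\theta^2\beta(r).$$

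Finally, $\mathbb E_{\mathsf A}W=1$ and $-\ln W\le(W-1)^2/W-(W-1)$. Therefore
$$\mathrm{KL}(\mathsf A\|\widetilde{\mathsf B})\le\frac{304\,\theta^2}\alpha\int\beta f.$$
Combining this with (8) and (10) completes the induction, with $C_0=304\cdot15\cdot324$. ∎

### D.4 Lower bounds

Take the largest $H$ with $\gamma^{H+1}/(128H)>2\varepsilon$. Then $H\sim\ln(1/\varepsilon)/\ln(1/\gamma)$, and $V^+-V^->2\varepsilon$ by (6).

Consider an $(\varepsilon,1/4)$-robust planner in either class, with sample complexity $n$. Fix its coins and truncate it after $8n$ calls. Lower the children of the root of $\mathcal M^-$ one after another, as in (7). After averaging over the coins, the divergence from the run on $\mathcal M^+$ to the run on the lowered table is at most $8nk_H$.

Consider the event that the planner stops within $8n$ calls and outputs at least $V^+-\varepsilon$. On $\mathcal M^+$ it has probability at least $\frac34-\frac18$. On the lowered table of $\mathcal M^-$, robustness bounds its probability by $\frac14$. Pinsker's inequality gives $8nk_H\ge2(3/8)^2>\frac14$.

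By (6), $k_H\le(C_0H^3)^H\gamma^{jH(H+1)/2}$. Hence
$$\ln n\ \ge\ \frac j2H^2\ln(1/\gamma)-O(H\ln H)\ =\ \Big(\frac j2-o(1)\Big)\mathcal L.$$
With $j=2$ and $j=1$, this matches the two upper bounds of Section D.1. ∎
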